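# Passivity-informed Data-driven Predictive Control without Terminal Constraints: Global Stability under Input Bounds for Long Horizons or Small Output Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven predictive control of passive linear systems with a stage cost consisting of the supply rate and an output penalty. Pan, Molodchyk, Itani, and Faulwasser proved output convergence of such a scheme, assuming exact data, a terminal equality constraint, and initial feasibility. We remove these three requirements for minimal plants without redundant inputs, subject to compact convex input constraints. If the horizon is long enough or the output weight is small enough, one fixed controller is globally input-to-state stable with respect to online measurement noise, for all sufficiently small errors in the offline data. The thresholds are independent of the initial state, and lossless plants are included. An example shows that the tuning condition cannot be dropped for quadratic penalties, whereas a saturated penalty combined with an input penalty needs no such condition. With long horizons, we also guarantee output constraints on bounded sets of initial states.

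## I. Introduction

The fundamental lemma [2] allows a predictive controller to be built from one recorded trajectory. For passive plants, the supply rate $u^\top y$ is a natural cost, since it rewards energy extraction and involves only measured signals [3]. Pan et al. [1] combine these ideas and show that the resulting optimal control problem (OCP) is convex. Their Theorem 1 gives recursive feasibility and $y_k\to0$ for exact data. It relies on a terminal equality constraint which, under input bounds, is feasible only from a bounded set of states. Guarantees for noisy data are left open there.

For positive definite costs, noisy data are treated in [4], [5] with terminal conditions and in [6] without them. In [6], the required horizon grows with the set of initial states, and nominal global stability is obtained for open-loop stable or unconstrained plants.

Model-based results have related restrictions. For supply-rate costs, [7] obtains practical stability, as reported in [1]. Grüne and Zanon [8] dispense with terminal constraints under strict pre-dissipativity. Their conclusion is semiglobal and practical unless the value function is bounded by a multiple of the stage cost, uniformly in the horizon. This bound fails for undamped modes under input constraints. The closest global result is that of Kim et al. [9] for neutrally stable systems, which uses a model, the state, and a specially designed nonquadratic terminal cost.

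We delete the terminal constraint of [1] and add no terminal cost. For minimal passive plants without redundant inputs and with compact convex input constraints, we obtain three results.

i) Let $N$ be the horizon and let $\sigma\in(0,1]$ scale the output penalty. If $N+1/\sigma$ exceeds a plant-dependent threshold and the offline data are accurate enough, the closed loop is globally input-to-state stable, with linear gain from the measurement noise (Theorem 1).

ii) For long horizons and exact data, convex output constraints can be enforced on the entire feasible set of [1]. Under small noise, they can be enforced on any strictly scaled-down copy of this set (Theorem 2).

iii) With a saturated output penalty and a matching input penalty, the conclusion of i) holds for all $N$ and $\sigma$ (Theorem 3).

The main step is to show that the value function is almost invariant under the undamped dynamics. Its average over these dynamics is then a Lyapunov function for large states.

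Section II collects the assumptions and some consequences of passivity. Section III presents the controller and its analysis. Section IV gives an example of divergence, and Section V concludes.

## II. Preliminaries

As in [1], an unknown passive continuous-time linear system is driven by piecewise-constant inputs, and its output is averaged over each sampling interval. This yields

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k,y_k\in\mathbb R^m$. The matrix $A$ is a matrix exponential and hence invertible. This sampling preserves passivity [10], [1, Lemma 1]: there is $S(x)=\frac12x^\top Px$ with $P\succeq0$ such that

$$d(x,u)\doteq u^\top(Cx+Du)+S(x)-S(Ax+Bu)\ge0. \tag{2}$$

**Assumption 1.** The pair $(A,B)$ is controllable, the observability matrix with $T_{\rm ini}$ block rows has rank $n$, and $\ker B\cap\ker D=\{0\}$. The input set $\mathbb U$ is compact and convex, with $0\in\operatorname{int}\mathbb U$.

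The first two conditions are those of [1]. The third excludes input directions that affect neither state nor output. Any input set with the origin in its interior can be shrunk to satisfy the last condition.

We write $a\lesssim b$ if $a\le Kb$ for a *uniform* constant $K$, meaning one that depends only on the plant, $\mathbb U$, and the penalty $q$ of Section III. In $\lesssim_*$, the constant may also depend on $\sigma$, $N$, $T_{\rm ini}$, and the noise-free offline data.

**Lemma 1.** Under Assumption 1, the following hold.

i) $P\succ0$ and $D$ is invertible. In suitable coordinates $x=(z,s)$, we have $P=I$, $A$ is a contraction, and $A=\operatorname{diag}(A_c,A_s)$ with $A_c$ orthogonal and $A_s$ Schur stable. Moreover, $d$ does not depend on $z$, and the corresponding blocks of $B$ and $C$ satisfy $C_c=B_c^\top A_c$.

ii) Let $b=\max_{u\in\mathbb U}|Bu|$. For inputs in $\mathbb U$, we have $|x_{k+1}|\le|x_k|+b$ and $|z_{k+1}-A_cz_k|\le b$. There is a bounded set $\mathbb S$ such that $s_k\in\mathbb S$ for all $k\ge k_1$, where $k_1\lesssim1+|x_0|$.

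iii) $|x_k|^2\lesssim\sum_{i=k}^{k+n-1}(|u_i|^2+|y_i|^2)$. Hence there is $R\ge1$ such that $|x_k|^2\lesssim\sum_{i=k}^{k+n-1}|y_i|^2$ whenever $|x_k|\ge R$ and the inputs lie in $\mathbb U$.

iv) Every $x$ can be steered to zero in $\lesssim1+|x|$ steps, with inputs in $\mathbb U$ and states of norm at most $|x|+nb$.

*Proof.* The nonnegative quadratic form $d$ has zero gradient at each of its zeros, and $\nabla_ud(x,0)=Cx-B^\top PAx$. If $Px=0$, then $d(x,0)=-S(Ax)$ must vanish, so $PAx=0$ and $Cx=0$. Observability gives $\ker P=\{0\}$. If $Du=0$, then $d(0,u)=-S(Bu)$, so $Bu=0$ and $u=0$.

Choose coordinates with $P=I$. Then $A$ is a contraction, so $Av=\lambda v$ with $|\lambda|=1$ implies $A^\top v=\bar\lambda v$. The real span of these eigenvectors and its orthogonal complement give the decomposition. Since $d((z,0),0)=0$, the rest of i) follows.

Item ii) follows from the stability of $A_s$, and iii) from observability. For iv), the states reachable from zero in $n$ steps contain a ball about the origin. Thus $|x|$ can be reduced by the radius of this ball, or to zero, every $n$ steps. ∎

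We use these coordinates for analysis only. Either block may be absent.

Let $\xi_k=(u_{[k-T_{\rm ini},k-1]},y_{[k-T_{\rm ini},k-1]})$ be the past window. Observability gives $x_k=X\xi_k$ for a fixed matrix $X$. Since $A$ is invertible,
$$\|\xi_k\|\doteq|x_k|+|u_{[k-T_{\rm ini},k-1]}|$$
is a norm on the space of windows, equivalent to $|\xi_k|$. Control starts at $k=0$ from an arbitrary window with inputs in $\mathbb U$.

Split the Hankel matrices of depth $T_{\rm ini}+N$ of an offline trajectory into past and future blocks $U_{\rm p},U_{\rm f},Y_{\rm p},Y_{\rm f}$, and let $Z=\operatorname{col}(U_{\rm p},Y_{\rm p},U_{\rm f})$.

**Assumption 2.** The offline input is persistently exciting of order $T_{\rm ini}+N+n$, i.e., its Hankel matrix of that depth has full row rank.

By the fundamental lemma [2], the Hankel columns then span all trajectories of length $T_{\rm ini}+N$. Hence $\operatorname{im}Z$ consists of all pairs $(\xi,\mathbf u)$ of a window and a future input sequence. The future output is $\mathbf y=\mathcal Ox+\Gamma\mathbf u$, where $\Gamma$ is block triangular with diagonal blocks $D$, and thus invertible. In particular, $Y_{\rm f}=\Theta Z$ with $\Theta=[\mathcal OX\ \ \Gamma]$.

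Both assumptions are in force from now on.

## III. Predictive Control without Terminal Constraints

The controller has access to measurements that satisfy

$$\|\hat Z-Z\|_F\le\epsilon,\qquad\|\hat Y_{\rm f}-Y_{\rm f}\|_F\le\epsilon,\qquad|\hat\xi_k-\xi_k|\le\Delta_k\doteq\epsilon|\xi_k|+\nu. \tag{3}$$

The bound $\epsilon$ is known, while $\nu$ need not be. We use a regularized form of the subspace predictor [11],

$$\hat\Theta=[\hat\Phi\ \ \hat\Gamma]\doteq\hat Y_{\rm f}\hat Z^\top(\hat Z\hat Z^\top+\epsilon^2I)^\dagger. \tag{4}$$

At time $k$, the controller applies the first input of the solution to

$$\min_{\mathbf u\in\mathbb U^N}\ \sum_{i=0}^{N-1}\big(u_i^\top\hat y_i+\sigma q(\hat y_i)\big),\qquad\hat{\mathbf y}=\hat\Phi\hat\xi_k+\hat\Gamma\mathbf u. \tag{5}$$

Here $\sigma\in(0,1]$, and $q\ge0$ is strongly convex with Lipschitz gradient and $q(0)=0$. Problem (5) is always feasible. For exact data and $\sigma q(y)=\|y\|_Q^2$, it is the OCP of [1] without its terminal and output constraints. Output constraints are treated in Section III-E. Define
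$$h\doteq N+1/\sigma .$$

### A. Convexity and sensitivity of the OCP

As in [1], [8], we rotate the cost. With $\ell(x,u)=d(x,u)+\sigma q(Cx+Du)$, set

$$J_N(x,\mathbf u)\doteq S(x)+\sum_{i=0}^{N-1}\big(u_i^\top y_i+\sigma q(y_i)\big)=\sum_{i=0}^{N-1}\ell(x_i,u_i)+S(x_N) \tag{6}$$

along the trajectory of (1) from $x$. The second form shows that $J_N$ is nonnegative and jointly convex. It is strongly convex in $\mathbf u$ because $\Gamma$ is invertible.

Let $W_N(x)$ be its minimum over $\mathbb U^N$, with $W_0=S$. Denote the minimizer by $\mathbf u^\star(x)$ and its first input by $\kappa(x)$, and put
$$p(x)\doteq\nabla_{u_0}J_N(x,\mathbf u^\star(x)).$$
We call (1) with $u_k=\kappa(x_k)$ the *nominal* closed loop. Following the viewpoint of [12], we regard noise as a perturbation of this feedback.

**Lemma 2 (Sensitivity).** The map $\kappa$ is globally Lipschitz. For all sufficiently small $\epsilon$, problem (5) is strongly convex, and the applied input $u_k$ minimizes $\hat p_k^\top u$ over $\mathbb U$ for a vector $\hat p_k$ such that
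$$|u_k-\kappa(x_k)|+|\hat p_k-p(x_k)|\lesssim_*\Delta_k.$$

*Proof.* For $\epsilon>0$, the matrix $\hat\Theta$ minimizes $\|\Theta'\hat Z-\hat Y_{\rm f}\|_F^2+\epsilon^2\|\Theta'\|_F^2$. Comparison with $\Theta'=\Theta$ gives $\|\hat\Theta\|_F\lesssim_*1$ and $\|\hat\Theta\hat Z-\hat Y_{\rm f}\|_F\lesssim_*\epsilon$. Both bounds also hold for $\epsilon=0$. Hence $\|(\hat\Theta-\Theta)Z\|_F\lesssim_*\epsilon$. Since $(0,\mathbf u)$ and $(\xi_k,0)$ lie in $\operatorname{im}Z$,
$$\|\hat\Gamma-\Gamma\|_F\lesssim_*\epsilon,\qquad|\hat\Phi\hat\xi_k-\mathcal Ox_k|\lesssim_*\Delta_k.$$

For a predictor $\mathbf y=f+\Gamma\mathbf u$, the gradient of the objective is

$$G(\mathbf u;f,\Gamma)=f+(\Gamma+\Gamma^\top)\mathbf u+\sigma\Gamma^\top\nabla q(f+\Gamma\mathbf u), \tag{7}$$

where $\nabla q$ acts blockwise. If $\gamma_q$ is the convexity modulus of $q$, the objective has modulus at least $\lambda_{\min}(\Gamma+\Gamma^\top+\sigma\gamma_q\Gamma^\top\Gamma)$. This number is positive because passivity gives $\Gamma+\Gamma^\top\succeq0$. It stays above some $\gamma>0$ when $\Gamma$ is replaced by $\hat\Gamma$ and $\epsilon$ is small.

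Consider two such objectives with gradients $G,G'$ and minimizers $\mathbf u,\mathbf u'$. Adding their optimality conditions gives $\gamma|\mathbf u'-\mathbf u|\le|G'(\mathbf u)-G(\mathbf u)|$. Thus $\mathbf u^\star$ is Lipschitz, and $|\mathbf u^\star(x)|\lesssim_*|x|$ since $\mathbf u^\star(0)=0$.

At $\mathbf u^\star(x_k)$, the noisy and nominal gradients therefore differ by $\lesssim_*\Delta_k$. So do the two minimizers, and hence so do the gradients at the respective minimizers. Take $\hat p_k$ to be the first block of the noisy gradient at its minimizer. ∎

### B. Nominal stability on sublevel sets

Lemmas 3 and 4 allow an additional constraint $y_i\in\mathbb Y$ in the definition of $W_N$, where $\mathbb Y$ is closed and convex with $0\in\operatorname{int}\mathbb Y$. If $\mathbb Y\ne\mathbb R^m$, we take $\sigma=1$ and let constants depend on $\mathbb Y$. *Exponential stability on a set* means that $|x_k|+|u_k|\le K\lambda^k|x_0|$ for all $x_0$ in that set, with fixed $K$ and $\lambda\in(0,1)$.

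Choose $L$ with $q(y)\le L|y|^2$, and consider the damping input $v=-2\sigma Ly$. Since $D+D^\top\succeq0$, the equation $y=Cx+Dv$ has a unique solution, and $|y|\le|Cx|$. Moreover,

$$v^\top y+\sigma q(y)\le-|v|^2/(4\sigma L). \tag{8}$$

This input is admissible on a ball $\mathbb B=\{|x|\le\varrho/\sigma\}$ with uniform $\varrho>0$. By (2), it keeps $\mathbb B$ invariant, so $W_j\le S$ on $\mathbb B$ for all $j$.

Call a level $w>0$ *good* if the optimal terminal state lies in $\mathbb B$ whenever $W_N(x)\le w$. The idea of a terminal condition that holds implicitly on a sublevel set is taken from [13].

**Lemma 3.** If $w$ is good, the nominal closed loop is recursively feasible and exponentially stable on $\Omega=\{W_N\le w\}$, and $\sum_k\ell(x_k,u_k)\le W_N(x_0)$.

*Proof.* Constants may depend on $w$ here. Since $W_N\le S$ on $\mathbb B$, we have $W_N(x)\lesssim_*|x|^2$ on $\Omega$. This bounds the optimal outputs, and inverting $\Gamma$ gives $|\mathbf u^\star(x)|\lesssim_*|x|$ on $\Omega$.

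Shift $\mathbf u^\star(x_k)$ and append the damping input $v$. The resulting candidate $\tilde{\mathbf u}$ is feasible at $x_{k+1}$. By (6) and (8), its cost is at most $W_N(x_k)-\ell(x_k,u_k)-|v|^2/(4\sigma L)$. By strong convexity, its cost exceeds $W_N(x_{k+1})$ by at least a fixed multiple of $|\tilde{\mathbf u}-\mathbf u^\star(x_{k+1})|^2$.

Let $E$ be the shift that appends zero, and put $e_k=\mathbf u^\star(x_{k+1})-E\mathbf u^\star(x_k)$. For some $\gamma>0$, we obtain

$$W_N(x_{k+1})+\ell(x_k,u_k)+\gamma|e_k|^2\le W_N(x_k). \tag{9}$$

Thus $\Omega$ is invariant, the cost bound holds, and $\sum_k(|y_k|^2+|e_k|^2)\lesssim_*|x_0|^2$. Since $E^N=0$, also $\sum_k|\mathbf u^\star(x_k)|^2\lesssim_*|x_0|^2$.

By Lemma 1 iii) and invariance, the tails $T_k=\sum_{j\ge k}|x_j|^2$ satisfy $T_k\lesssim_*|x_k|^2=T_k-T_{k+1}$. They therefore decay geometrically, and so do $x_k$ and $u_k$. ∎

Strict dissipativity with respect to the origin can fail in our setting. For example, the sampled integrator $x^+=x+u$, $y=x+u/2$ has zero-cost periodic orbits with $u=-2x$. The next lemma uses convexity in its place.

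**Lemma 4.** For all $w>0$ and $\underline\sigma\in(0,1]$, there is $N_1$ such that $w$ is good whenever $N\ge N_1$ and $\sigma\ge\underline\sigma$.

*Proof.* Constants may depend on $w$ and $\underline\sigma$, but not on $N$. Let $\zeta_i=(x_i,u_i)$ be optimal with cost at most $w$. Then $\sum_i|y_i|^2=O(1)$. By Lemma 1, all $x_i$ are bounded, and each can be steered to zero in a fixed number $t$ of steps with inputs in $\mathbb U$.

Let $\mathbb Y$ contain the ball of radius $2\delta$ about zero, and fix $M\ge t$. Only $O(1)$ indices have $|y_i|>\delta$. For large $N$, there is therefore an interval $I=\{a,\dots,a+M+t-1\}$ within the horizon on which $|y_i|\le\delta$.

For each $j\in\{a,\dots,a+M-1\}$, follow $\zeta$ until time $j$, steer to zero in $t$ steps, and remain there. The average of these $M$ trajectories starts at $x_0$, ends at zero, and has inputs in $\mathbb U$. It has the form
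$$\bar\zeta_i=\tau_i\zeta_i+e_i,\qquad\tau_i\in[0,1],\qquad|e_i|=O(1/M),$$
with $e_i=0$ outside $I$. Indeed, at most $t$ of the trajectories are in their steering phase at any one time. For large $M$, all outputs of $\bar\zeta$ lie in $\mathbb Y$.

Convexity gives $\ell(\tau_i\zeta_i)\le\ell(\zeta_i)$. Since $\ell\ge0$ has a Lipschitz gradient, $|\nabla\ell|^2\lesssim\ell$. Taylor's inequality, Cauchy–Schwarz, and $\sum_i|e_i|^2=O(1/M)$ now yield
$$\sum_i\ell(\bar\zeta_i)\le\sum_i\ell(\zeta_i)+O(M^{-1/2}).$$
Optimality of $\zeta$ implies $S(x_N)=O(M^{-1/2})$. Choose $M$ so that $|x_N|\le\varrho$, and then choose $N_1$. ∎

Until Section III-E, we take $\mathbb Y=\mathbb R^m$.

**Proposition 1.** There is a uniform $c_1>0$ such that, for all $N\ge1$ and $\sigma\in(0,1]$, the nominal closed loop is exponentially stable on $\{|x|\le c_1h\}$.

*Proof.* Truncate the trajectory of Lemma 1 iv), or extend it by zeros. The first form of (6) gives

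$$W_j(x)\lesssim(1+|x|)^2+\sigma(1+|x|)^3\qquad\text{for all }j. \tag{10}$$

Let $\Lambda\ge2n$ be a large uniform constant, fixed below.

*Case $\sigma N\le\Lambda$.* The level $\varrho^2/(2\sigma^2)$ is good because $S(x_N)\le W_N(x)$. Its sublevel set contains $\mathbb B$, whose radius is at least $\varrho h/(1+\Lambda)$. Apply Lemma 3.

*Case $\sigma N>\Lambda$.* We show that $w=\sigma(\theta N)^3$ is good for a small uniform $\theta>0$. Along an optimal trajectory of cost at most $w$, put $w_i=W_{N-i}(x_i)/\sigma$.

Suppose that $|x_i|>\max\{R,\varrho/\sigma\}$ for all $i\le N/2$. For these $i$, (10) and Lemma 1 iii) give
$$w_i\lesssim|x_i|^3,\qquad w_i-w_{i+n}\gtrsim|x_i|^2\gtrsim w_i^{2/3}.$$
By concavity, $w_i^{1/3}-w_{i+n}^{1/3}\gtrsim1$. Summing over multiples of $n$ gives $\theta N\gtrsim N$, which is false for small $\theta$.

Hence $|x_i|\le\max\{R,\varrho/\sigma\}$ for some $i\le N/2$. If $x_i\in\mathbb B$, then $S(x_N)\le W_{N-i}(x_i)\le S(x_i)$, so $x_N\in\mathbb B$. Otherwise, $\sigma>\varrho/R$ and $W_{N-i}(x_i)\lesssim1$. The remaining horizon is at least $\Lambda/2$, so Lemma 4 gives $x_N\in\mathbb B$ for large $\Lambda$.

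Finally, if $|x|\le cN$ and $\Lambda\ge1/c$, then (10) gives $W_N(x)\lesssim\sigma c^3N^3$. Choose $c$ so that this bound is at most $w$, and then choose $\Lambda$. Since $h\le2N$, Lemma 3 completes the proof. ∎

### C. An averaged value function for large states

Outside this ball, the damping input need not be admissible at the end of the horizon, so we need a different Lyapunov function. Let $\mathcal V_\beta$ be the set of convex functions $V\ge0$ of $z$ with $V(0)=0$, $V(A_cz)=V(z)$, and $\beta$-Lipschitz gradient. We seek $V\in\mathcal V_\beta$ such that, for all $x=(z,s)$ with $|z|\ge r/4$ and $s\in\mathbb S$,

$$V(z)\ge\alpha|z|^2,\qquad\big|p(x)/\mu-B_c^\top\nabla V(A_cz)\big|\le\eta|z|. \tag{11}$$

**Proposition 2.** There are uniform $\alpha,\beta>0$ with the following property. For each $\eta>0$, there is $h_\eta$ such that, whenever $h\ge h_\eta$, some $V\in\mathcal V_\beta$ satisfies (11) with $r=c_1h$ and $\mu=\sigma h=1+\sigma N$.

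*Proof. Smoothness.* Let $j\le N$. Since $A$ is a contraction, the first form of (6) shows that $\nabla_xJ_j(\cdot,\mathbf u)$ is $\beta\mu$-Lipschitz for a uniform $\beta$. Thus $W_j-\beta\mu|x|^2/2$ is a minimum of concave functions and is concave, while $W_j$ is convex. A function with these two properties has a $\beta\mu$-Lipschitz gradient [14, Sec. 3.3].

As $W_j\ge W_j(0)=0$, we have $|\nabla W_j(x)|\le\beta\mu|x|$. Also, $\nabla W_j(x)=\nabla_xJ_j(x,\mathbf u)$ at the minimizing $\mathbf u$, because $J_j(\cdot,\mathbf u)-W_j$ is nonnegative and vanishes at $x$. Define
$$F(z)\doteq W_{N-1}((z,0))/\mu.$$

*Approximate invariance.* Start at $x=(z,0)$. For every admissible input sequence, $|y_{N-1}|\lesssim|z|+h$. Since $\sigma h\ge1$, the last summand in the first form of (6) has modulus $\lesssim\sigma(|z|+h)^2$. The same bound therefore holds for $|W_N(x)-W_{N-1}(x)|$.

On the other hand, $W_N(x)=\ell(x,u)+W_{N-1}(Ax+Bu)$ with $u=\kappa(x)$. Here $\ell(x,u)\lesssim1+\sigma|z|^2$, because $d$ does not depend on $z$. Removing $Bu$ changes $W_{N-1}$ by $\lesssim\mu(1+|z|)$. Dividing by $\mu$ gives

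$$|F(A_cz)-F(z)|\lesssim(|z|+h)^2/h. \tag{12}$$

*Averaging.* The closure $\mathcal G$ of $\{A_c^j:j\ge0\}$ is a compact group of orthogonal matrices. Using its Haar probability measure, set
$$V(z)\doteq\int_{\mathcal G}F(gz)\,\mathrm dg.$$
Then $V\in\mathcal V_\beta$. For $\delta>0$, choose $j_\delta\ge1$ such that $\{A_c^j:0\le j\le j_\delta\}$ is $\delta$-dense in $\mathcal G$. Put $\omega=\inf_{\delta>0}(\delta+j_\delta/h)$. Then $\omega\ge1/h$, and $\omega\to0$ as $h\to\infty$. From (12) and $|\nabla F(z)|\le\beta|z|$,
$$|V(z)-F(z)|\lesssim\omega(|z|+h)^2.$$

Take $h$ so large that $\omega\le1$. Apply Taylor's inequality to $V-F$ with a step of length $t=\sqrt\omega(|z|+h)$ in an arbitrary direction. This gives

$$|\nabla V(z)-\nabla F(z)|\lesssim\omega(|z|+h)^2/t+t\lesssim\sqrt\omega(|z|+h). \tag{13}$$

*Lower bound.* Let $|z|\ge c_1h/4$ with $h$ large, and put $j=\lfloor|z|/(2b)\rfloor$. Every admissible trajectory from $(z,0)$ has $|x_i|\ge|z|/2\ge R$ for $i\le j$. If $N-1\le j$, then Lemma 1 iii) and the terminal term in (6) give
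$$W_{N-1}((z,0))\gtrsim\big(1+\sigma\lfloor(N-1)/n\rfloor\big)|z|^2\gtrsim\mu|z|^2.$$
Otherwise, the first $j$ stages alone cost $\gtrsim\sigma\lfloor j/n\rfloor|z|^2\gtrsim\mu|z|^2$. Thus $F(z)\ge\alpha|z|^2$ for a uniform $\alpha>0$, and the same holds for $V$.

*The first input.* Let $s\in\mathbb S$, and let $(x_i,u_i,y_i)$ be the optimal trajectory from $x=(z,s)$. Then
$$p(x)=\nabla_u\ell(x,u_0)+B_c^\top\nabla_zW_{N-1}(x_1)+B_s^\top\nabla_sW_{N-1}(x_1).$$
The first term has norm $\lesssim1+\sigma|z|$. So does the third, because
$$\nabla_sW_{N-1}(x_1)=s_1+\sum_{i=1}^{N-1}(C_sA_s^{i-1})^\top\big(u_i+\sigma\nabla q(y_i)\big),$$
where $|y_i|\lesssim1+|z|+i$ and the powers of $A_s$ decay geometrically. Since $|x_1-(A_cz,0)|\lesssim1$, it follows that
$$|p(x)/\mu-B_c^\top\nabla F(A_cz)|\lesssim1+|z|/h.$$
Together with (13), this shows that the error in (11) is $\lesssim\sqrt\omega\,|z|$ for $|z|\ge c_1h/4$. It is at most $\eta|z|$ for large $h$. ∎

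### D. Closed-loop guarantees

**Definition 1.** The closed loop is *globally robustly stable* if there are $\bar\epsilon,K>0$ and $\lambda\in(0,1)$ with the following property. For all $\epsilon\in[0,\bar\epsilon]$, all $\nu\ge0$, all measurements satisfying (3), and all initial windows, the OCP is strongly convex and

$$|\xi_k|\le K\lambda^{\max\{k-K|\xi_0|,\,0\}}|\xi_0|+K\nu\qquad\text{for all }k\ge0. \tag{14}$$

**Proposition 3.** Given $\alpha,\beta>0$, there are $\eta,r_0>0$, depending only on $\alpha$, $\beta$, the plant, and $\mathbb U$, with the following property. Suppose that, for some $r\ge r_0$ and $\mu>0$, the nominal closed loop is exponentially stable on $\{|x|\le r\}$ and some $V\in\mathcal V_\beta$ satisfies (11). Then the closed loop is globally robustly stable.

*Proof.* Take $r_0\ge\max\{1,4nb\}$ such that $|s|\le r_0/2$ on $\mathbb S$. Starred constants may depend on $\alpha,\beta,r,\mu$.

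*Small states.* Let $\xi_k^0$ be the nominal trajectory from $\xi_0$. For each fixed $t$, Lemma 2 and induction give a constant $K_t$ such that

$$\|\xi_k-\xi_k^0\|\le K_t(\epsilon\|\xi_0\|+\nu),\qquad k\le t. \tag{15}$$

Windows with $|x_0|\le r$ satisfy $\|\xi_0\|\le r'$ for some $r'\ge r$. Put $\gamma=r/(4r')$, and choose $t$ such that $\|\xi_t^0\|\le\gamma\|\xi_0\|$ for all these windows. If $K_t\epsilon\le\gamma$ and $K_t\nu\le r/2$, then
$$\|\xi_t\|\le2\gamma\|\xi_0\|+K_t\nu\le r.$$
The estimate can therefore be iterated, and $2\gamma\le1/2$. Hence there are $\bar\nu>0$ and $\lambda\in(0,1)$ such that

$$|\xi_k|\lesssim_*\lambda^k|\xi_0|+\nu\qquad\text{if }|x_0|\le r,\ \nu\le\bar\nu. \tag{16}$$

*Large states.* Let $k\ge k_1$ and $|z_k|\ge r_\nu\doteq\max\{r/2,\chi\nu\}$, with $\chi$ chosen below. For $k\le j\le k+n$, we have $|z_k|/2\le|z_j|\le2|z_k|$, and so $\Delta_j\lesssim_*(\epsilon+1/\chi)|z_j|$.

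Put $g_j=B_c^\top\nabla V(A_cz_j)$. For small $\epsilon$ and large $\chi$, Lemma 2 and (11) give $|\hat p_j/\mu-g_j|\le4\eta|z_k|$. In the next two displays, $c$ and $K'$ denote positive constants depending only on $\alpha$, $\beta$, the plant, and $\mathbb U$.

The input $u_j$ minimizes $\hat p_j^\top u$ over $\mathbb U$, which is bounded and contains a ball about zero. Using the invariance and smoothness of $V$, we obtain
$$V(z_{j+1})-V(z_j)\le g_j^\top u_j+\beta b^2/2\le-c|g_j|+K'(\eta|z_k|+1).$$

Invariance also gives $\nabla V(A_cz)=A_c\nabla V(z)$. Thus $g_j$ differs from $B_c^\top A_c^{j-k+1}\nabla V(z_k)$ by at most a constant. The pair $(A_c,B_c)$ is controllable, $A_c$ is orthogonal, and convexity gives $|\nabla V(z_k)|\ge V(z_k)/|z_k|$. Therefore
$$\sum_{j=k}^{k+n-1}|g_j|\ge c|\nabla V(z_k)|-K'\ge c\alpha|z_k|-K'.$$

Fix $\eta$ small and $r_0$ large in terms of these constants. Then $V(z_k)-V(z_{k+n})$ is at least a fixed multiple of $|z_k|$. Since $V(z)\le\beta|z|^2/2$, the quantity $\sqrt V$ drops by at least a fixed positive amount over these $n$ steps.

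Now consider the times $k_1,k_1+n,\dots$. As $|z_{k_1}|\le|x_0|+bk_1$, one of these times, $k_2\lesssim_*1+|x_0|$, has $|z_{k_2}|<r_\nu$. From then on, each block of $n$ steps either decreases $V$ or ends with $|z|\le2r_\nu$. By (11) and Lemma 1 ii),

$$|\xi_k|\lesssim_*1+|x_0|\quad(k\le k_2),\qquad|\xi_k|\lesssim_*1+\nu\quad(k\ge k_2). \tag{17}$$

*Combining the estimates.* Decrease $\bar\nu$ so that $\chi\bar\nu\le r/2$. If $\nu>\bar\nu$, then $1\lesssim_*\nu$, and (17) implies (14). If $\nu\le\bar\nu$ and $|x_0|\le r$, use (16). In the remaining case, $1\lesssim_*|\xi_0|$ and $|x_{k_2}|\le r$. Use (17) until time $k_2$ and (16) afterwards. ∎

**Theorem 1 (Global robust stability).** Let Assumptions 1–2 hold, and let $q\ge0$ be strongly convex with Lipschitz gradient and $q(0)=0$. There is $h_0$, depending only on the plant, $\mathbb U$, and $q$, such that the closed loop of (1) and (5) is globally robustly stable for all $N\ge1$ and $\sigma\in(0,1]$ with
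$$N+1/\sigma\ge h_0 .$$

*Proof.* Take $\alpha,\beta$ from Proposition 2 and the corresponding $\eta,r_0$ from Proposition 3. Put $h_0=\max\{h_\eta,r_0/c_1\}$. Propositions 1 and 2 verify the hypotheses of Proposition 3 with $r=c_1h$. ∎

**Remark 1.** For the cost $u^\top y+\|y\|_Q^2$ of [1], every $Q\succ0$ thus works with all long horizons, and every small multiple of $Q$ works with all horizons, including $N=1$. For $\nu=0$, the state, input, and output converge to zero from every initial condition, even when $\epsilon>0$. If the plant has an undamped mode, the delay $K|\xi_0|$ in (14) has optimal order, since every admissible input gives $|z_k|\ge|z_0|-bk$.

### E. Output constraints

Let $\mathbb Y$ be closed and convex with $0\in\operatorname{int}\mathbb Y$. Let $\mathbb X_M$ be the set of states that can be steered to zero in $M$ steps with $(u_i,y_i)\in\mathbb U\times\mathbb Y$. It contains the feasible set of the OCP of [1] with horizon $M$.

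**Theorem 2.** Let Assumptions 1–2 hold, and fix $Q\succ0$, $M\ge1$, and $\sigma=1$.

i) Use exact data and $q(y)=\|y\|_Q^2$, and add the constraints $\hat y_i\in\mathbb Y$ to (5). For all large $N$, the closed loop is recursively feasible and exponentially stable on $\mathbb X_M$.

ii) Fix $\theta\in(0,1)$. There is $\rho>0$ such that, for all large $N$, controller (5) with
$$q(y)=\|y\|_Q^2+\rho\operatorname{dist}(y,\theta\mathbb Y)^2$$
gives a globally robustly stable closed loop. For sufficiently small $\epsilon$ and $\nu$, it also ensures $y_k\in\mathbb Y$ for all $k\ge0$ and all $x_0\in\theta\mathbb X_M$.

*Proof.* Since $A$ is invertible and $\mathbb U$ is compact, the trajectories defining $\mathbb X_M$ are uniformly bounded. Extended by zeros, they have cost (6) at most some $w>0$ for $q=\|\cdot\|_Q^2$ and all $N\ge M$. Lemmas 3 and 4 prove i).

For ii), let $\mathbb Y$ contain the ball of radius $2\delta$ about zero, and set $\rho=w/((1-\theta)\delta)^2$. The penalty satisfies the hypotheses of Theorem 1. Scaling the trajectories above by $\theta$ shows that $W_N\le w$ on $\theta\mathbb X_M$.

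For large $N$, Lemmas 3 and 4, used without hard output constraints, give $\operatorname{dist}(y_k^0,\theta\mathbb Y)\le(1-\theta)\delta$ along the nominal closed loop. By convexity, every point within $(1-\theta)\delta$ of $y_k^0$ lies in $\mathbb Y$.

The initial windows in question form a bounded set. By (14), there is $t$ such that $|y_k|\le2\delta$ for all $k\ge t$ and small $\nu$. For $k<t$, (15) gives $|y_k-y_k^0|\le(1-\theta)\delta$ when $\epsilon$ and $\nu$ are small. ∎

### F. A cost that needs no tuning

The threshold $h_0$ depends on the unknown plant. It can be avoided by matching the penalty to the input set, in the spirit of saturated damping control [15]. For $Q\succ0$, define
$$\psi(u)\doteq\tfrac14u^\top Q^{-1}u,\qquad q_{\rm sat}(y)\doteq\max_{v\in\mathbb U}\{-v^\top y-\psi(v)\}.$$
The maximizer $\pi(y)$ is a weighted projection of $-2Qy$ onto $\mathbb U$, so it is bounded and Lipschitz. The function $q_{\rm sat}$ is convex with gradient $-\pi$, and it equals $\|y\|_Q^2$ whenever $-2Qy\in\mathbb U$.

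**Theorem 3.** Let Assumptions 1–2 hold, and use the stage cost $u^\top y+\sigma(q_{\rm sat}(y)+\psi(u))$ in (5). The closed loop is globally robustly stable for every $N\ge1$, $\sigma\in(0,1]$, and $Q\succ0$.

*Proof.* Define $\ell$, $J_N$, $W_N$, and $p$ with the new cost. Lemma 2 remains valid: (7) gains the term $\sigma\nabla\psi$, which now supplies strong convexity. Proposition 3 uses the cost only through Lemma 2, so it suffices to check its hypotheses.

For every $x$, Brouwer's theorem gives $v\in\mathbb U$ with $v=\pi(y)$, where $y=Cx+Dv$. Then $-v^\top y=q_{\rm sat}(y)+\psi(v)\ge0$, so the stage cost equals $(1-\sigma)v^\top y\le0$. Appending this input to the shifted sequence gives $W_N(x_{k+1})+\ell(x_k,u_k)\le W_N(x_k)$ at every state.

Also, $W_N(x)\le J_N(x,0)\lesssim_*|x|^2$ and $q_{\rm sat}(y)\gtrsim\min\{|y|^2,|y|\}$. On each sublevel set of $W_N$, the sum $\sum_k(|u_k|^2+|y_k|^2)$ is therefore at most a multiple of $|x_0|^2$. The tail argument of Lemma 3 gives exponential stability on every ball.

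Finally, $\nabla q_{\rm sat}$ is bounded. By (7) and Lemma 1 i), $p(x)-B_c^\top A_cz$ is bounded for $s\in\mathbb S$. Hence (11) holds with $V(z)=|z|^2/2$, $\mu=1$, any $\eta>0$, and all large $r$. ∎

## IV. Example

We show that the condition in Theorem 1 cannot be omitted, and that no horizon threshold works for all passive plants. Let $N$ be any positive multiple of four and put $a=N+1$. Use exact data, $\mathbb U=[-1,1]$, $\sigma=1$, $q(y)=y^2$, and

$$A=\begin{bmatrix}1&0&0\\0&0&-1\\0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}\sqrt a\\1\\0\end{bmatrix},\qquad C=B^\top A,\qquad D=\frac{a+1}2.$$

This plant is minimal and lossless. It arises by sampling, with unit period, an integrator in parallel with an undamped oscillator of frequency $\pi/2$.

Write $x=(x^1,x^2,x^3)$ and $f=-x^3$, and suppose that $|x^1|\le2\sqrt a$. The predicted outputs are $y_i=\phi_i+O(1)$, where $\phi_0=f$, $\phi_{i+2}=-\phi_i$, and the error bound depends only on $N$. The impulse response is $m_0=(a+1)/2$ and $m_i=a+\cos(i\pi/2)$ for $i\ge1$. Thus
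$$\sum_{i=0}^{N-1}m_i\phi_i=\Big(\frac N2-\frac{a+1}2\Big)f=-f,$$
and
$$p(x)=y_0+\sum_{i=0}^{N-1}m_i(u_i+2y_i)=-f+O(1).$$
For large $|f|$, the controller therefore applies $u=\operatorname{sign}f$.

The dynamics give $f_{k+2}=-(f_k+u_k)$. Start from $x_0=(0,r,r)$ with $r$ large. By induction, the inputs repeat the pattern $-1,-1,1,1$, the bound $|x_k^1|\le2\sqrt a$ persists, and $|f_k|=r+\lfloor k/2\rfloor$. The output is unbounded, although the loop is locally exponentially stable by Proposition 1. By Theorems 1 and 3, a sufficiently long horizon, a sufficiently small weight, or the cost of Section III-F restores global stability for this plant.

## V. Conclusions

For minimal passive linear plants without redundant inputs and with compact convex input constraints, the supply-rate objective stabilizes globally without terminal conditions once $N+1/\sigma$ is large enough. The guarantee survives small offline data errors and has linear gain from bounded online noise of any size.

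The thresholds $h_0$ and $\bar\epsilon$ are shown to exist but are not computed from data. The guarantees for output constraints are regional and may need a longer horizon than in [1]. The noise analysis concerns the predictor (4) and does not cover the eigenvalue regularization proposed in [1].
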